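# Identifying the Probability of Necessary Causation from a Random Subset of Many Weak Component Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of necessary causation (PN) is usually identified by assuming that all confounders are measured and by restricting the dependence between the potential outcomes. We show that both requirements can be dropped when the covariates are a random subset of the components of a sufficient-cause model. We assume overlap, that the untreated outcome is produced by sufficient causes with at most $w$ finite-valued components, and that no component accounts for more than a fraction $\tau$ of units. Each component is measured independently with probability $\rho$, once for the whole study. The components may be arbitrarily dependent, and the treated outcome is unrestricted.

For all fixed $\rho$ and $w$, the observed distribution then determines PN up to an expected error that is polynomially small in $\tau$, even if $\rho$ is unknown. The order $\tau^{1/2}$ is attainable if $\rho^w>1/2$ and unattainable if $\rho^w<1/2$. If every component has prevalence at most $\tau$, the minimax error is $\tau^{\theta/2}$ up to logarithms, where $\theta=\min\{1,\rho^w/(1-\rho^w)\}$. The proofs rest on a positivity theorem: under random measurement, any family of sets of size at most $w$ behaves like a random number of disjoint sets of size $w$.

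## 1 Introduction

When an exposed person develops a disease, physicians and courts ask whether the disease would have occurred without the exposure. PN quantifies the answer, and the probability of sufficient causation (PS) is its counterpart for unexposed people who remain healthy. Both involve two potential outcomes of one unit, so even a randomized trial generally yields only bounds (Tian and Pearl, 2000).

Tian and Wu (2024) construct efficient estimators of PN and PS under ignorability together with either monotonicity or conditional independence of the potential outcomes. They close by asking for weaker identifying assumptions. Other work estimates covariate-specific PN under monotonicity (Cuellar and Kennedy, 2020), specifies a copula (He and Li, 2026), or tightens the bounds with partial causal information (Xie and Li, 2026). These approaches either restrict the dependence between the potential outcomes or return an interval.

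The sufficient-cause model (Rothman, 1976) explains the difficulty. An outcome occurs when all components of some sufficient cause are present. If every component were measured, the counterfactual outcome would be a function of the covariates. Confounding and the unknown cross-world dependence both arise from the missing components.

Altonji, Elder and Taber (2005) proposed regarding measured covariates as a random sample of the relevant ones. This idea has been developed for linear and index models (Altonji et al., 2019; Oster, 2019; Diegert, Masten and Poirier, 2026). Closest in spirit to our method, Loh and Vansteelandt (2021) delete measured confounders and extrapolate the resulting effect estimates, a procedure they describe as heuristic. We prove that extrapolation recovers a cross-world quantity in the sufficient-cause model, under arbitrary dependence among the components.

The paper makes three contributions. The first two assume overlap, random measurement at rate $\rho$, sufficient causes with at most $w$ components, and that no component accounts for more than a fraction $\tau$ of units.

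(1) We show that PN is identified as $\tau\to0$, at a polynomial rate and without knowledge of $\rho$. If $\rho$ is fixed and $w$ may grow, the minimax error vanishes if and only if $\rho^w\log(1/\tau)\to\infty$.

(2) We locate the threshold for the rate $\tau^{1/2}$ at $\rho^w=1/2$. For rare components we find the minimax exponent on both sides of the threshold. We also give confidence intervals with finite-sample coverage that attain this exponent in sufficiently large samples.

(3) We prove that the probability that a random set of density $t$ contains no member of a family of sets of size at most $w$ is a power series in $1-t^w$ with nonnegative coefficients. We have not found this result in the literature.

The third result reduces overlapping sufficient causes to the inversion of binomial thinning. That problem is known from unseen-species estimation (Good and Toulmin, 1956) and population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) found its minimax exponent, and we adapt their complex-analytic arguments. In population recovery each observation has its own missing coordinates. Here the same coordinates are missing for everyone, so the error persists at infinite sample size.

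Section 2 gives the assumptions. Section 3 presents the minimax bounds and the estimators, and Section 4 their properties. Section 5 contains an exact example, Section 6 treats PS, and Section 7 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Notation

Let $A$ be a binary exposure, $Y^0$ and $Y^1$ binary potential outcomes, and $Y=AY^1+(1-A)Y^0$. Write $p=\mathbb E[AY]>0$. PN and PS are
$$\beta=\mathbb P(Y^0=0\mid A=1,Y=1),\qquad \gamma=\mathbb P(Y^1=1\mid A=0,Y=0).$$

Let $V$ denote covariates that are always measured, and let $W=(W_1,\dots,W_K)$ be the possible component causes. All take finitely many values, and their joint law is arbitrary. Each $W_j$ has a known set of *active* levels, which may be all of its levels. For a set $S\subseteq\{1,\dots,K\}$ we observe $n=2m$ independent copies of $(V,W_S,A,Y)$, whose law is denoted by $P_S$.

Fix an integer $w\ge1$. A *configuration* $(v,T,x)$ consists of a value $v$ of $V$, a support $T\subseteq\{1,\dots,K\}$ with $|T|\le w$, and active levels $x=(x_j)_{j\in T}$. A unit *completes* it if $V=v$ and $W_T=x$. It is a *sufficient cause* if almost every unit completing it has $Y^0=1$. Let $D$ be an upper bound on the number of configurations. The analyst does not know which of them are sufficient causes.

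### 2.2 Identifiability Assumptions

**Assumption 1 (Sufficient causes).** Almost every unit with $Y^0=1$ completes a sufficient cause.

**Assumption 2 (Overlap and random measurement).** (a) $\mathbb P(A=1\mid V,W)\le\Gamma\,\mathbb P(A=0\mid V,W)$ for a known constant $\Gamma$. (b) The set $S$ contains each index independently with probability $\rho\in(0,1)$. It is drawn once, independently of the units.

Under Assumption 1, $Y^0$ is a function of the complete vector $(V,W)$. Ignorability given the measured covariates $(V,W_S)$ can fail, and exposure may depend on $Y^1$ itself. Nothing is assumed about $Y^1$.

A single unmeasured component could explain every case. Either of the following assumptions excludes this.

**Assumption 3 (Diffuse causation).** For each unit with $Y^0=1$ one can choose, as a function of $(V,W)$, the support $C$ of one completed sufficient cause so that $\mathbb P(Y^0=1,\ j\in C)\le\tau$ for all $j$.

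**Assumption 4 (Rare components).** $\mathbb P(W_j\text{ is active})\le\tau$ for all $j$.

Given Assumption 1, Assumption 4 implies Assumption 3. Assumption 4 describes settings such as rare genetic variants or diagnosis codes, and it does not limit how many of them one unit carries. Assumption 3 also allows common components and strong noncausal proxies. Major risk factors are to be placed in $V$.

Throughout, $0<\tau\le1$, $L=\log(e/\tau)$, and
$$r=\rho^w,\qquad \theta(r)=\min\Big\{1,\frac r{1-r}\Big\},$$
with $\theta(1)=1$. Thus $r$ is the probability that a cause with $w$ components is fully measured.

## 3 Proposed Method

### 3.1 Minimax Bounds for PN

We first ask how well $\beta$ can be recovered when $P_S$ is known exactly. Fix $\Gamma\ge1$ and $p_0\in(0,1/4]$, and define
$$\mathcal E_{\rm diff}=\inf_\Phi\ \sup_{\mathbb P}\ \mathbb E_S\,|\Phi(S,P_S)-\beta| .$$
The supremum is over all $K$, all finite sets of levels, and all populations with $p\ge p_0$ that satisfy Assumptions 1–3. The rule $\Phi$ may know $\rho$, $K$ and the levels. Define $\mathcal E_{\rm rare}$ in the same way under Assumptions 1, 2 and 4, so that $\mathcal E_{\rm rare}\le\mathcal E_{\rm diff}$.

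**Theorem 1 (Minimax bounds).** Let $\theta=\theta(r)$. There are positive constants $c_1,c_2$, depending only on $\Gamma$ and $p_0$, for which the following hold.

(a) If $r\ge1/2$ and $\tau\le1-r$, then
$$c_1\sqrt{(1-r)\tau}\le\mathcal E_{\rm rare}\le c_2\sqrt{(1-r)\tau}.$$
If $r>1/2$, then $\mathcal E_{\rm diff}\le c_2\sqrt{\tau/(2r-1)}$.

(b) If $r<1/2$, then
$$\frac{c_1\,\tau^{\theta/2}}{\{1+\theta\log(1/\tau)\}^2}\le\mathcal E_{\rm rare}\le c_2\,(\tau L)^{\theta/2}.$$

(c) For every $\rho$ and $w$, $\mathcal E_{\rm diff}\le c_3\,\tau^{\theta/3}L^{w+1}$, where $c_3$ depends only on $\Gamma,p_0,\rho,w$.

The lower bounds hold even if $A$ is known to be assigned by a fair coin.

For rare components, randomizing the exposure therefore does not improve the exponent. The next result determines how many components a sufficient cause may have.

**Corollary 1 (Identifiability).** Fix $\rho$, let $\tau\to0$, and let $w$ depend on $\tau$. Each of $\mathcal E_{\rm rare}$ and $\mathcal E_{\rm diff}$ tends to zero if and only if $\rho^w\log(1/\tau)\to\infty$.

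### 3.2 A Mixture Representation

The causes completed by one unit can share components in any pattern, yet the exponent in Theorem 1 depends only on $r$. The following theorem explains why.

Let $H$ be a family of subsets of a finite ground set, and let $R_t$ contain each element independently with probability $t$. Define the polynomial
$$Z_H(t)=\mathbb P(R_t\text{ contains no member of }H),$$
and let $H[S]=\{T\in H:T\subseteq S\}$. For a summable sequence $\nu$ on $\{0,1,\dots\}$, define binomial thinning by
$$(\mathcal T_r\nu)(b)=\sum_{k\ge b}\nu(k)\binom kb r^b(1-r)^{k-b}.$$

**Theorem 2 (Mixture representation).** Suppose that all members of $H$ have size at most $w$. There is a unique sequence $\pi_H\ge0$ such that
$$Z_H(t)=\sum_{k\ge0}\pi_H(k)(1-t^w)^k,\qquad 0\le t\le1 .$$
Its total mass is $1\{\varnothing\notin H\}$, and $\pi_H(0)=1\{H\text{ has no members}\}$. If $S$ is drawn as in Assumption 2(b), then
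$$\mathbb E_S\,\pi_{H[S]}=\mathcal T_r\pi_H. \tag{1}$$

For $k$ disjoint sets of size $w$, $\pi_H$ is the point mass at $k$. In general, $\pi_H$ can be read as the law of an effective number of disjoint causes. If $Z_H(t)=\sum_l z_lt^l$, then $\pi_H(k)=(-1)^k\sum_lz_l\binom{l/w}{k}$. As a consequence outside causal inference, the probability that an Erdős–Rényi graph with edge probability $t$ has no triangle is completely monotone in $t^3$.

### 3.3 Proposed Estimators

**Algorithm 1.**

*Step 1.* Split the sample into halves. Among the configurations supported in $S$, discard each one completed by a first-half unit with $A=Y=0$. This is the elimination rule of Valiant (1984).

*Step 2.* For each second-half unit $i=1,\dots,m$, let $G_i$ be the family of supports of the remaining configurations that it completes.

*Step 3.* In the Hilbert space $\mathbb R\times\ell^2\times\ell^2$, compute
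$$\hat U=\frac1m\sum_{i=1}^m\big(A_iY_i,\ (1-A_i)Y_i\,\pi_{G_i},\ A_iY_i\,\pi_{G_i}\big).$$

When $\rho$ is known and $r\ge1/2$, we use the closed form
$$\tilde\beta=\frac{\sum_iA_iY_i\,Z_{G_i}(1/\rho)}{\sum_iA_iY_i},$$
truncated to $[0,1]$, with $0/0=0$.

For general and unknown $\rho$, let $\Theta$ be the set of tuples $\vartheta'=(\beta',p',r',\nu_0',\nu_1')$ in which $\beta',p'\in[0,1]$, $r'\in(0,1]$, and $\nu'_0,\nu'_1$ are nonnegative sequences of mass at most 2 satisfying
$$\nu_1'(0)=p'\beta',\qquad \nu_0'(0)=0,\qquad \nu_1'(k)\le\Gamma\nu_0'(k)\quad(k\ge1). \tag{2}$$
Put $u(\vartheta')=(p',\mathcal T_{r'}\nu_0',\mathcal T_{r'}\nu_1')$. The estimator $\hat\beta$ is the first coordinate of a tuple that minimizes $\|\hat U-u(\vartheta')\|$ to within $1/n$. By separability, this tuple can be chosen measurably from a countable subset of $\Theta$.

The middle constraint in (2) says that every unexposed case has a cause. It lets the unexposed cases determine how far to extrapolate, which is why $\rho$ is not needed.

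Under Assumption 3, a few common proxies can dominate $\hat U$. We then insert the following steps between Steps 2 and 3, and call the resulting estimator $\hat\beta_\varepsilon$.

**Algorithm 2 (Pruning).** Fix $\varepsilon\in(0,1/2)$.

(i) Assign each $j\in S$ independently to $S_1$, $S_2$ or $S_3$, with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$.

(ii) Replace $G_i$ by the inclusion-minimal sets in $\{T\setminus S_1:T\in G_i\}$. Let $q_T$ be the fraction of second-half units whose family now contains $T$.

(iii) Delete $T$ from all families if $\sum\{q_{T'}:T'\cap T\neq\varnothing,\ T'\subseteq T\cup S_2\}>\tau^{2/3}$.

(iv) Replace each remaining $T$ by $T\setminus S_2$.

## 4 Theoretical Properties

Expectations and coverage probabilities refer jointly to $S$, the sample and any randomization. The letter $c$ denotes an absolute constant.

### 4.1 Known Measurement Rate

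**Theorem 3.** Suppose that Assumptions 1 and 2 hold with $r\ge1/2$, and let $\kappa=(1-r)/r$. Then
$$\mathbb E|\tilde\beta-\beta|\le\frac1p\Big(\sigma+\frac3{\sqrt n}+\frac{2\Gamma D}n\Big),$$
where $\sigma^2=\kappa\tau$ under Assumption 4, and $\sigma^2=3\tau/(1-\kappa^2)$ under Assumption 3 with $r>1/2$.

### 4.2 Unknown Measurement Rate

Define $\omega_r(x)=\{x\sqrt{\log(e/x)}\}^{\theta(r)}$ for $0<x\le1$, with $\omega_r(0)=0$ and $\omega_r(x)=1$ for $x>1$. This function is nondecreasing and concave in $x$, and nonincreasing in $r$. Put
$$\delta=\sqrt\tau+\frac5{\sqrt n}+\frac{2\Gamma D}n .$$
For $\alpha\in(0,1)$, let $I_\alpha$ be the smallest interval containing $\beta'$ for every $\vartheta'\in\Theta$ with $\|\hat U-u(\vartheta')\|\le\delta/\alpha$. Neither $\hat\beta$, $\hat\beta_\varepsilon$ nor $I_\alpha$ uses $\rho$.

**Theorem 4 (Rare components).** Under Assumptions 1, 2 and 4,
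$$\mathbb E|\hat\beta-\beta|\le c(1+\Gamma)\,\omega_r(\delta)/p .$$
The interval $I_\alpha$ covers $\beta$ with probability at least $1-\alpha$, and its expected length is at most $c(1+\Gamma)\,\omega_r(\delta/\alpha)/p$.

Once $n\ge\max\{1/\tau,\Gamma D/\sqrt\tau\}$, these bounds have the minimax exponent of Theorem 1.

**Theorem 5 (Diffuse causation).** Suppose that Assumptions 1–3 hold and $n\ge(1+\Gamma)D/\tau$. Let $B=w\{2/(\rho\varepsilon)\}^w$ and $r_\varepsilon=r(1-2\varepsilon)^w$. Then
$$\mathbb E|\hat\beta_\varepsilon-\beta|\le c(1+\Gamma)\,\omega_{r_\varepsilon}(7B\tau^{1/3})/p .$$

### 4.3 Robustness

When $\rho$ is known, Assumption 1 is needed only to make the interval short. Define $I'_\alpha$ like $I_\alpha$, but fix $r'=r$ and replace (2) by
$$\nu_1'(0)-\Gamma\nu_0'(0)\le p'\beta'\le\nu_1'(0).$$
Let $\eta$ be the probability that a unit is an unexposed case and completes no sufficient cause.

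**Proposition 1.** Suppose that Assumptions 2(b) and 4 hold, and that $\mathbb P(A=1\mid V,W,Y^0)\le\Gamma\,\mathbb P(A=0\mid V,W,Y^0)$. Then $I'_\alpha$ has coverage at least $1-\alpha$ and expected length at most
$$\{\Gamma\eta+c(1+\Gamma)\omega_r(\delta/\alpha)\}/p .$$
The coverage statement remains true if the components are measured independently with unknown, unequal probabilities not exceeding $\rho$.

## 5 An Exact Example

Consider a randomized trial with $M=10^4$ equally likely groups, and let $V$ be the group. Each group has three components of its own, which are inactive in other groups. Within the group they are independent and uniform on $\{1,2\}$, and $Y^0=1$ exactly when an even number of them equal 2. In three quarters of the groups $Y^1=1-Y^0$, and in the rest $Y^1=Y^0$. Hence $\beta=0.75$.

Take $\rho=0.8$, so that $r=0.512$. If all three components of a group are measured, they reveal $Y^0$. Otherwise they carry no information about it. This gives the following population values, averaged over $S$.

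| Method | Value |
|---|---|
| Monotonicity formula of Tian and Wu (2024) | 0 |
| Conditional independence formula of Tian and Wu (2024) | 0.628 |
| Sharp bounds given the measured covariates | [0.384, 0.872] |
| Population version of $\tilde\beta$, before truncation | 0.750 |

The standard deviation of the last entry over $S$ is $\sqrt{\kappa/(4M)}\approx0.005$. The first two formulas are biased because their cross-world assumptions fail here.

## 6 Extension to the Probability of Sufficient Causation

The upper-bound proofs use only that $AY$ is an observed indicator bounded by $A$. Replacing it by $A$ gives the same guarantees for $\mathbb P(Y^0=0\mid A=1)$, with $p=\mathbb E A$, and thus recovers the average effect on the treated.

For PS, impose the assumptions with $Y^1$ in place of $Y^0$ and $1-A$ in place of $A$. In Step 1, discard configurations completed by units with $A=1$ and $Y=0$. Use $(1-A)(1-Y)$ in place of $AY$, and $AY$ in place of $(1-A)Y$. The estimators then target $1-\gamma$, and the results of Section 4 hold with $p=\mathbb P(A=0,Y=0)$. Exchanging $Y^0$ and $Y^1$ in the lower-bound construction extends Theorem 1 and Corollary 1 to $\gamma$.

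## 7 Conclusion

In a sufficient-cause model with short causes, many weak components and overlap, random measurement can replace both ignorability given the measured covariates and cross-world restrictions. The attainable accuracy is governed by the probability that a whole sufficient cause is measured.

Random measurement is itself a strong assumption, and several questions remain open. Under Assumption 3 with $r\le1/2$, we show only that the minimax exponent lies between $\theta/3$ and $\theta/2$. For rare components with $r<1/2$, a logarithmic gap remains. Our guarantees need a sample size that is large relative to $D$, and we do not claim that this is necessary. We also make no claim of computational efficiency, since direct evaluation of $Z_{G_i}$ can take exponential time.

## References

Altonji, J. G., Elder, T. E. and Taber, C. R. (2005). Selection on observed and unobserved variables: assessing the effectiveness of Catholic schools. *Journal of Political Economy* 113.

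Altonji, J. G., Conley, T., Elder, T. E. and Taber, C. R. (2019). Methods for using selection on observed variables to address selection on unobserved variables. Working paper.

Cuellar, M. and Kennedy, E. H. (2020). A non-parametric projection-based estimator for the probability of causation, with application to water sanitation in Kenya. *Journal of the Royal Statistical Society, Series A* 183.

Diegert, P., Masten, M. A. and Poirier, A. (2026). An axiomatic approach to comparing sensitivity parameters. arXiv:2504.21106.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *ITCS*.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

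Loh, W. W. and Vansteelandt, S. (2021). Sensitivity analysis for unmeasured confounding via effect extrapolation. arXiv:2102.01935.

Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory* 53.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Oster, E. (2019). Unobservable selection and coefficient stability: theory and evidence. *Journal of Business & Economic Statistics* 37.

Park, J. and Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*. arXiv:1702.05574.

Rothman, K. J. (1976). Causes. *American Journal of Epidemiology* 104.

Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28.

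Tian, Z. and Wu, P. (2024). Semiparametric efficient inference for the probability of necessary and sufficient causation. arXiv:2407.10185.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM* 27.

Xie, Y. and Li, A. (2026). Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.

## Appendix

Theorem 1 and Corollary 1 rely on the other results and are proved last.

### Proof of Theorem 2

Let $F_H(x)=Z_H((1-x)^{1/w})$, which is analytic for $|x|<1$. We show that its Taylor coefficients are nonnegative, by induction on the size of the ground set $E$. If $E$ is empty, $F_H$ is the constant 0 or 1.

Differentiating one coordinate at a time gives the Margulis–Russo formula
$$-Z_H'(t)=\sum_{j\in E}\mathbb P\big(R_t\setminus\{j\}\text{ contains no member of }H,\ \ R_t\cup\{j\}\text{ contains one}\big).$$
Fix $j$, and list the members containing $j$ as $T_{j1},T_{j2},\dots$. Split the $j$th event according to the first $l$ for which $T_{jl}\setminus\{j\}\subseteq R_t$. This inclusion has probability $t^{|T_{jl}|-1}$. Given the inclusion, the remaining requirement is that $R_t\setminus T_{jl}$ contain no member of
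$$H_{jl}=\{T\setminus T_{jl}:T\in H,\ j\notin T\}\ \cup\ \{T_{jl'}\setminus T_{jl}:l'<l\}.$$
Therefore
$$-Z_H'(t)=\sum_{j,l}t^{|T_{jl}|-1}Z_{H_{jl}}(t).$$
With $t=(1-x)^{1/w}$ we have $dt/dx=-t^{1-w}/w$, so
$$F_H'(x)=\frac1w\sum_{j,l}(1-x)^{-(w-|T_{jl}|)/w}\,F_{H_{jl}}(x).$$
Each $H_{jl}$ has a smaller ground set and members of size at most $w$. Also, $(1-x)^{-a}$ has nonnegative coefficients for $a\ge0$. Hence $F_H'$ has nonnegative coefficients. Since $F_H(0)=Z_H(1)=1\{H\text{ has no members}\}$, the induction is complete.

Let $\pi_H$ be the sequence of coefficients. Monotone convergence as $x\uparrow1$ shows that its mass is $Z_H(0)=1\{\varnothing\notin H\}$.

Finally, $S\cap R_t$ has the law of $R_{\rho t}$, so $\mathbb E_SZ_{H[S]}(t)=Z_H(\rho t)$. Equivalently, $\mathbb E_SF_{H[S]}(y)=F_H(1-r+ry)$. Comparing coefficients gives (1). ∎

### Two Stability Lemmas

The first lemma is an $\ell^2$ version of the three-lines argument of Polyanskiy, Suresh and Wu (2017).

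**Lemma 1.** If $r\in(0,1]$, $\|d\|_1\le4$ and $\|\mathcal T_rd\|_2\le x$, then $|d(0)|\le60\,\omega_r(x)$.

*Proof.* It suffices to treat $0<x\le1$. On $\operatorname{Re}\zeta\ge1/2$ define
$$F(\zeta)=\zeta^{-1}\sum_kd(k)(1-1/\zeta)^k .$$
This function is continuous, holomorphic in the interior, and bounded by 8, and $F(1)=d(0)$.

Suppose that $\operatorname{Re}\zeta>1/(2r)$, and put $y=1-1/(r\zeta)$. Then $\zeta F(\zeta)=\sum_b(\mathcal T_rd)(b)y^b$ and $1-|y|^2=(2r\operatorname{Re}\zeta-1)/|r\zeta|^2$. By Cauchy–Schwarz,
$$|F(\zeta)|\le x/\sqrt{2r\operatorname{Re}\zeta-1}.$$
Let $\ell=\log(e/x)$ and $s=(1+1/\ell)/(2r)$. Then $|F|\le x\sqrt\ell\le1$ on $\operatorname{Re}\zeta\ge s$, which proves the lemma if $s\le1$.

If $s>1$, Hadamard's three-lines theorem on $1/2\le\operatorname{Re}\zeta\le s$ gives
$$|F(1)|\le8(x\sqrt\ell)^{\theta'},\qquad \theta'=\frac{r}{1+1/\ell-r}.$$
For $r\le1/2$ we have $\theta(r)-\theta'\le r/\{\ell(1-r)^2\}\le2/\ell$. For $r>1/2$, the inequality $s>1$ gives $1-\theta'\le1/(\ell r)\le2/\ell$. The result follows because $(x\sqrt\ell)^{-2/\ell}\le e^2$ and $8e^2<60$. ∎

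**Lemma 2.** Let $\vartheta=(\beta,p,r,\nu_0,\nu_1)$ and $\vartheta'$ belong to $\Theta$. If $\|u(\vartheta)-u(\vartheta')\|\le x$, then $p|\beta-\beta'|\le61(1+\Gamma)\omega_r(x)$.

*Proof.* Let $r^*=\max(r,r')$, $\mu_a=\mathcal T_{r/r^*}\nu_a$ and $\mu_a'=\mathcal T_{r'/r^*}\nu_a'$. Thinning rates multiply under composition, so $\|\mathcal T_{r^*}(\mu_a-\mu_a')\|_2\le x$. Lemma 1 gives
$$|\mu_a(0)-\mu'_a(0)|\le60\,\omega_{r^*}(x)\le60\,\omega_r(x),\qquad a=0,1 .$$
One of the rates $r/r^*$ and $r'/r^*$ equals 1, so one of $\mu_0(0)$ and $\mu_0'(0)$ is zero. Both are therefore at most $60\,\omega_r(x)$.

By (2), $0\le\mu_1(0)-p\beta\le\Gamma\mu_0(0)$, and the same holds for the primed quantities. Thus $|p\beta-p'\beta'|\le60(1+\Gamma)\omega_r(x)$. To conclude, use $p|\beta-\beta'|\le|p\beta-p'\beta'|+|p-p'|$ and $|p-p'|\le\min(x,1)\le\omega_r(x)$. ∎

### Notation for the Upper Bounds

For the analysis, apply Step 1 to all configurations, using the complete vectors $W$ of the first half. Let $H_i$ be the resulting family for second-half unit $i$. Then $H_i$ does not depend on $S$, and $G_i=H_i[S]$. Sufficient causes are almost surely never discarded.

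A configuration that is completed together with $A=Y=0$ with probability $z$ survives with probability $(1-z)^m$. Since $z(1-z)^m\le1/(em)$, overlap and a union bound give
$$\mathbb P(A_i=1,\ Y_i^0=0,\ H_i\text{ has a member})\le\frac{2\Gamma D}{en}. \tag{3}$$

Let $\xi_j=1\{j\in S\}$. For a function $g$ of $S$, let $\hat g(T)$ be its coefficient in the orthonormal basis $\prod_{j\in T}(\xi_j-\rho)/\sqrt{\rho(1-\rho)}$. If $g$ also depends on a random unit, Cauchy–Schwarz over the unit gives
$$\|\mathbb E\hat g(T)\|^2\le\mathbb P\{\hat g(T)\ne0\}\ \mathbb E\|\hat g(T)\|^2. \tag{4}$$
This is the argument behind the variance-drop lemma of Madiman and Barron (2007).

### Proof of Theorem 3

Put $s=1/\rho$. Suppose that a family $G$ has a nonempty member $T=\{j_1,\dots,j_k\}$. Splitting on the first element of $T$ absent from $R_t$ gives the polynomial identity
$$Z_G(t)=\sum_{l=1}^kt^{l-1}(1-t)Z_{G^l}(t), \tag{5}$$
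where $G^l=\{T'\setminus\{j_1,\dots,j_{l-1}\}:T'\in G,\ j_l\notin T'\}$. At $t=s$ the absolute weights sum to $s^k-1\le\kappa\le1$. Induction on the ground set shows that $|Z_G(s)|\le1$, and that $|Z_G(s)|\le\kappa$ if $G$ has a member.

Let $\psi_i(S)=Z_{H_i[S]}(s)$. This is the multilinear version of $Z_{H_i}$, with a separate probability $t_j$ for each element, evaluated at $t_j=\xi_j/\rho$. If $C\in H_i$, that polynomial vanishes whenever $t_j=1$ for all $j\in C$. Averaging $\psi_i$ over $(\xi_j)_{j\in C}$ therefore gives zero. Hence
$$\hat\psi_i(T)=0\quad\text{whenever }T\text{ is disjoint from some member of }H_i. \tag{6}$$

Replace $\psi_i$ by 1 when $Y_i^0=0$. By (3), this changes $m^{-1}\sum_iA_iY_i\psi_i$ by at most $2\Gamma D/n$ in expected absolute value. Given the first half and $S$, the new average has variance at most $1/m$ and mean $p\beta+h(S)$, where
$$h(S)=\mathbb E[A_iY_iY_i^0\psi_i(S)\mid\text{first half},S].$$
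We show that $\mathbb E_Sh^2\le\sigma^2$.

*Under Assumption 4.* If $Y_i^0=1$, then $H_i[S]$ has a member with probability at least $r$. Hence $\mathbb E_S\psi_i^2\le1-r+r\kappa^2=\kappa$. For such a unit, $\hat\psi_i(T)$ vanishes unless $T$ is nonempty and all its components are active. Summing (4) over $T$ gives $\mathbb E_Sh^2\le\kappa\tau$.

*Under Assumption 3.* By (6), $\mathbb P\{Y_i^0\hat\psi_i(T)\ne0\}\le|T|\tau$. Inequality (4) gives
$$\mathbb E_Sh^2\le\tau\,\mathbb E\sum_T|T|\hat\psi_i(T)^2=\tau(1-\rho)\,\mathbb E\,b(H_i[S]),$$
where $b(G)=\sum_j\{Z_G(s)-Z_{G-j}(s)\}^2$ and $G-j$ consists of the members that avoid $j$.

If $G$ has no members or contains $\varnothing$, then $b(G)=0$. Otherwise apply (5) to $G$ and to $G-j$ for each $j\notin T$. The indices in $T$ contribute at most $4w$, so Minkowski's inequality gives
$$b(G)\le4w+\kappa^2\max_lb(G^l).$$
By induction, $b(G)\le4w/(1-\kappa^2)$. Since $w(1-\rho)\le\log(1/r)\le\log2$, we obtain $\mathbb E_Sh^2\le3\tau/(1-\kappa^2)$.

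Finally, $p|\tilde\beta-\beta|$ is at most the sum of the absolute errors of the averaged numerator and denominator. The denominator has standard deviation at most $1/(2\sqrt m)$, and $3/(2\sqrt m)\le3/\sqrt n$. ∎

### Proof of Theorem 4

We state the main step in a form that also covers pruning. Let $\mathcal G$ be generated by the complete first half, the second-half covariates $(V_i,W_i)$, and the sets $S_1,S_2$ if they are used.

Suppose that $\hat U$ is computed from families $F_i[S^*]$, where the $F_i$ are $\mathcal G$-measurable and have members of size at most $w$. Suppose also that, given $\mathcal G$ and all the units, $S^*$ contains each element of their ground set independently with a fixed probability $\rho^*$. Put $r^*=(\rho^*)^w$.

Define corrected families $F_i^\circ$ as follows. If $Y_i^0=0$, let $F_i^\circ$ have no members. If $Y_i^0=1$, let $F_i^\circ=F_i$ when $F_i$ has a member, and $F_i^\circ=\{\varnothing\}$ otherwise. Put
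$$g_i=\big((1-A_i)Y_i\,\pi_{F_i^\circ[S^*]},\ A_iY_i\,\pi_{F_i^\circ[S^*]}\big),\qquad v=\mathbb E\Big\|\frac1m\sum_i(g_i-\mathbb E_{S^*}g_i)\Big\|^2,$$
and let $\epsilon_0=m^{-1}\sum_i\mathbb P(Y_i=1,\ F_i\neq F_i^\circ)$. Theorem 2 gives $\|g_i\|\le1$.

**Lemma 3.** Under Assumptions 1 and 2(a), there is a $\mathcal G$-measurable $\vartheta=(\beta,p,r^*,\nu_0,\nu_1)\in\Theta$, with the true $\beta$ and $p$, such that
$$\mathbb E\|\hat U-u(\vartheta)\|\le\sqrt2\,\epsilon_0+\sqrt v+3/\sqrt n .$$

*Proof.* Modify $\hat U$ in four steps, and record the expected norm of each change.

First, replace $F_i$ by $F_i^\circ$, at cost at most $\sqrt2\,\epsilon_0$. Second, average over $S^*$, at cost at most $\sqrt v$. By (1), this replaces each $\pi_{F_i^\circ[S^*]}$ by $\mathcal T_{r^*}\pi_{F_i^\circ}$.

Third, take the conditional expectation given $\mathcal G$. The summands are conditionally independent with squared norm at most 2, so the cost is at most $2/\sqrt n$. The last two coordinates are now $\mathcal T_{r^*}\nu_0$ and $\mathcal T_{r^*}\nu_1$, where
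$$\nu_a=\frac1m\sum_i\mathbb P(A_i=a,Y_i=1\mid V_i,W_i)\,\pi_{F_i^\circ}.$$
We have $\pi_{F_i^\circ}(0)=1-Y_i^0$, so $\nu_0(0)=0$. Only units with $Y_i^0=1$ contribute at $k\ge1$. For them, overlap and $\pi_{F_i^\circ}\ge0$ give $\nu_1(k)\le\Gamma\nu_0(k)$.

Fourth, the first coordinate and $\nu_1(0)$ are averages of independent $[0,1]$-valued variables with means $p$ and $p\beta$. Replace them by these means, at cost at most $1/\sqrt n$. The resulting tuple lies in $\Theta$. ∎

Now take $F_i=H_i$ and $S^*=S$. By (3), $\sqrt2\,\epsilon_0\le2\Gamma D/n$. Given the first half, the functions $g_i$ are independent and identically distributed, and each depends only on the $\xi_j$ of its active components. By (4) and Assumption 4, conditionally on the first half,
$$v\le\sum_{T\ne\varnothing}\Big\{\|\mathbb E\hat g_1(T)\|^2+\frac1m\mathbb E\|\hat g_1(T)\|^2\Big\}\le\tau+\frac1m .$$
Thus $\Delta=\|\hat U-u(\vartheta)\|$ satisfies $\mathbb E\Delta\le\delta$.

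The fitted tuple has image within $2\Delta+1/n$ of $u(\vartheta)$. Lemma 2 and the concavity of $\omega_r$ give the risk bound. Markov's inequality gives the coverage. Every tuple used to form $I_\alpha$ has image within $\Delta+\delta/\alpha$ of $u(\vartheta)$, so the same two facts bound the expected length. ∎

### Proof of Theorem 5

Put $a=\rho\varepsilon$ and $\lambda=\tau^{2/3}$. Apply steps (ii)–(iv) to the complete families $H_i$. Write $N_i$ for the family after step (ii) and $F_i$ for the final family.

For $T\subseteq S$, membership in $N_i$, the value $q_T$ and the deletion rule involve only configurations supported in $S$. Algorithm 2 therefore outputs exactly $F_i[S_3]$. Given $S_1$ and $S_2$, the set $S_3$ is an independent sample of the other indices at rate
$$\rho^*=\frac{\rho(1-2\varepsilon)}{1-2a}\ge\rho(1-2\varepsilon).$$
Thus Lemma 3 applies with $r^*\ge r_\varepsilon$, and it remains to bound $v$ and $\epsilon_0$.

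*The families $N_i$ are small.* The count is in the spirit of the minimal fragments of Park and Pham (2024). If a set $R$ contains a member of $H_i$, let $\operatorname{piv}(R)$ be the intersection of all members it contains. Otherwise let $\operatorname{piv}(R)$ be empty. In both cases $|\operatorname{piv}(R)|\le w$.

A nonempty $T$ lies in $N_i$ exactly when $T\cap S_1=\varnothing$ and $T\subseteq\operatorname{piv}(S_1\cup T)$. Given $H_i$, this has probability
$$\{(1-a)/a\}^{|T|}\ \mathbb P\{T\subseteq\operatorname{piv}(S_1)\}.$$
Summing over $T$ yields
$$\mathbb E\sum_{T\in N_i}|T|\le w2^wa^{-w}=B. \tag{7}$$
With $z_j=\sum_{T\ni j}q_T$, it follows that $\mathbb E\sum_jz_j\le B$.

*After pruning, few pairs of units share a component.* Let $z_j'\le z_j$ be the sum of $q_T$ over the undeleted sets $T\ni j$. Let $Q_j(R)=\sum\{q_T:j\in T\subseteq R\}$. If $T\ni j$ is not deleted, then $Q_j(S_2\cup T)\le\lambda$.

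Condition on the units and on $S_1$. Then $S_2$ samples the remaining indices independently at a rate of at least $a$, and $S_2\cup T$ has the law of $S_2$ given $T\subseteq S_2$. Under this conditioning,
$$\mathbb Ez_j'\le a^{-w}\sum_{T\ni j}q_T\,\mathbb P\{T\subseteq S_2,\ Q_j(S_2)\le\lambda\}=a^{-w}\,\mathbb E\big[Q_j(S_2)1\{Q_j(S_2)\le\lambda\}\big]\le a^{-w}\lambda .$$
The functions $g_i$ and $g_l$ are independent over $S_3$ unless $F_i$ and $F_l$ share a component. Each $z_j$ is fixed under the conditioning above, so
$$v\le\mathbb E\sum_j(z_j')^2\le\mathbb E\sum_jz_jz_j'\le Ba^{-w}\lambda\le B^2\tau^{2/3}.$$

*Few units lose all their causes.* Let $Y_i^0=1$, and let $C_i$ be as in Assumption 3. Some member of $N_i$ is contained in $C_i$. If that member is deleted, then $\sum_{j\in C_i}z_j>\lambda$.

For $l\ne i$, the pair $(Y_i^0,C_i)$ is independent of $N_l$. Assumption 3 and (7) therefore give
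$$\mathbb E\Big[Y_i^0\sum_{j\in C_i}z_j\Big]\le(\tau+1/m)B\le3\tau B .$$
Markov's inequality and (3) yield $\epsilon_0\le3B\tau^{1/3}+2\Gamma D/(en)$.

Since $B\ge4$ and $n\ge(1+\Gamma)D/\tau$, Lemma 3 gives $\mathbb E\|\hat U-u(\vartheta)\|\le7B\tau^{1/3}$. Lemma 2 and concavity complete the proof, as in Theorem 4. ∎

### Proof of Proposition 1

Condition on the first half. Let $H_i^\circ=H_i$ if $Y_i^0=1$, and let $H_i^\circ$ have no members otherwise. Put $\nu_a=\mathbb E[1\{A_i=a\}Y_i\pi_{H_i^\circ}]$. Then $\nu_0(0)\le\eta$, and the overlap condition gives
$$0\le\nu_1(0)-p\beta=\mathbb P(A_i=Y_i=Y_i^0=1,\ H_i\text{ has no members})\le\Gamma\nu_0(0).$$
Hence $\vartheta=(\beta,p,r,\nu_0,\nu_1)$ satisfies the modified constraints.

Inequality (3) still holds. Replace $H_i$ by $H_i^\circ$, average over $S$, and then average over the second half. As in Theorem 4, these three steps give $\mathbb E\Delta\le\delta$ for $\Delta=\|\hat U-u(\vartheta)\|$. Markov's inequality proves coverage.

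By Lemma 1, every admitted $\beta'$ has $p\beta'$ within $61(1+\Gamma)\omega_r(\Delta+\delta/\alpha)$ of the interval $[\nu_1(0)-\Gamma\nu_0(0),\nu_1(0)]$. Concavity gives the length bound.

For unequal probabilities $\rho_j\le\rho$, first keep each index with probability $\rho_j/\rho$, and then sample the kept indices at rate $\rho$. The coverage result applies conditionally on the first stage. ∎

### Proof of Theorem 1

**Upper bounds.** A rule that knows $P_S$ can simulate a sample of any size and return the conditional mean of an estimator. By Jensen's inequality this does not increase the risk. The upper bounds in (a) and (b) therefore follow from Theorems 3 and 4.

For (c), take $\varepsilon=1/(4L)$ in Theorem 5. Then $B=w(8L/\rho)^w$. The function $\theta(\cdot)$ is 4-Lipschitz, so $\theta(r_\varepsilon)\ge\theta-2w/L$. The bound follows because $\tau^{-2w/(3L)}\le e^w$.

**Populations for the lower bounds.** Take $M=\lceil1/\tau\rceil$ equally likely groups, and let $V$ be the group. Each group has $J$ disjoint blocks of $w$ components. These take active values in $\{1,2\}$ within the group and the inactive value 0 outside it. Call a block even or odd according to its number of 2s.

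Group $i$ has a set $\mathcal B_i$ of $k_i\ge1$ blocks and a sign $s_i$. Let $A$ and $Y^0$ be independent fair coins. Given $Y^0$ and the group, the blocks are independent and uniform subject to their parities. A block is even exactly when $Y^0=1$ and the block lies in $\mathcal B_i$. Set $Y^1=1-Y^0$ if $s_i=1$, and $Y^1=Y^0$ if $s_i=-1$.

Assumptions 1, 2 and 4 hold, $p=1/4$, and $\beta$ is the fraction of positive signs.

Let $b_i$ be the number of blocks of $\mathcal B_i$ that are fully measured. The measured entries of a partly measured block are uniform under either parity, and $Y$ is a fair coin in both arms. Hence $P_S$ is determined by $S$, the fully measured blocks of each $\mathcal B_i$, and the signs of the groups with $b_i\ge1$.

**First lower bound.** Take $J=k_i=1$ and independent fair signs. Let $X$ be the sum of the signs of the groups with $b_i=0$. Given the observation, $X$ is symmetric, so every rule has Bayes risk at least $\mathbb E|X|/(2M)$.

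With $y=M(1-r)$ we have $\mathbb EX^2=y$ and $\mathbb EX^4\le y+3y^2$. Hölder's inequality gives $\mathbb E|X|\ge y/\sqrt{1+3y}$. Whenever $y\ge1/2$, it follows that
$$\mathcal E_{\rm rare}\ge\sqrt{(1-r)/(20M)}. \tag{8}$$
This proves the lower bound in (a). Inequality (8) also holds whenever $r<1/2$.

**Second lower bound.** Let $r<1/2$ and $\lambda=1+(\theta/2)\log M$. Following the approach of Polyanskiy, Suresh and Wu (2017), consider
$$f(x)=(1-x)^4\exp\Big(-\lambda\frac{1+x}{1-x}\Big)=\sum_{k\ge0}f_kx^k .$$
On the unit disc, direct differentiation gives
$$|f'(x)|\le40\lambda\exp\Big(-\lambda\operatorname{Re}\frac{1+x}{1-x}\Big),\qquad |f''(x)|\le76\lambda^2 .$$
Thus $|(xf)''|\le156\lambda^2$, and Cauchy's estimate gives $k(k+1)|f_k|\le156\lambda^2$.

For $k\ge1$ put $a_k=1/\{k(k+1)\}$ and $d_k=f_k/(156\lambda^2)$, and set $a_0=d_0=0$. Then $|d_k|\le a_k$. Since $f(0)=e^{-\lambda}$ and $f(x)\to0$ as $x\uparrow1$,
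$$\Lambda:=\Big|\sum_kd_k\Big|=\frac{e^{-\lambda}}{156\lambda^2}.$$

Define two priors under which the pairs $(k_i,s_i)$ are independent, with
$$\mathbb P_\pm(k_i=k,\ s_i=s)=(a_k\pm s\,d_k)/2 .$$
Let $\mathcal B_i$ be a uniformly random set of $\min(k_i,J)$ blocks. The two prior means of $\beta$ differ by $\Lambda$, and its prior standard deviations are at most $1/(2\sqrt M)$.

First consider the reduced observation $(b_i,s_i1\{b_i\ge1\})$. Under either prior, its $\chi^2$ divergence from the law obtained with $d=0$ is
$$\chi^2=\sum_{b\ge1}\frac{(\mathcal T_rd)(b)^2}{(\mathcal T_ra)(b)} .$$
Let $N$ be the time of the $(b+1)$th success in Bernoulli$(r)$ trials. For $b\ge1$, Jensen's inequality gives
$$(\mathcal T_ra)(b)=r^{-1}\mathbb E\,a_{N-1}\ge r^{-1}\mathbb E N^{-2}\ge\frac r{(b+1)^2}\ge\frac r{4b^2}.$$
For $x=1-r+ry$ with $|y|<1$, we have $\operatorname{Re}\{(1+x)/(1-x)\}\ge(1-r)/r=1/\theta$. Parseval's identity now yields
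$$\chi^2\le\frac4r\sum_bb^2(\mathcal T_rd)(b)^2\le4r\sup_{|y|<1}\frac{|f'(1-r+ry)|^2}{(156\lambda^2)^2}\le e^{-2\lambda/\theta}\le\frac{e^{-2}}M .$$
For all $M$ groups together, the two reduced laws are therefore within total variation $\{\exp(e^{-2})-1\}^{1/2}<0.4$.

We next pass to the full observation. Given $(k_i,s_i,b_i)$ with $k_i\le J$, the number of fully measured blocks outside $\mathcal B_i$ is $\operatorname{Bin}(J-k_i,r)$. Given this number and $b_i$, the positions of the observed blocks and the rest of $S$ have a law that does not depend on $(k_i,s_i)$.

By dominated convergence, removing the truncation at $J$ and replacing that binomial law by $\operatorname{Bin}(J-b_i,r)$ changes the joint law by $o(1)$ in total variation as $J\to\infty$. After the replacement, the full observation is generated from the reduced one by the same kernel under both priors. For large $J$, the two full laws are thus within total variation $1/2$.

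Le Cam's two-point argument applied to the prior means, together with the bound on the prior standard deviations, gives
$$\mathcal E_{\rm rare}\ge\frac\Lambda4-\frac1{2\sqrt M}.$$
By (8), $1/(2\sqrt M)\le\sqrt{10}\,\mathcal E_{\rm rare}$. Hence $\mathcal E_{\rm rare}\ge\Lambda/17$. Substituting the value of $\lambda$ and using $M\le2/\tau$ proves the lower bound in (b). ∎

### Proof of Corollary 1

Suppose that $r\log(1/\tau)$ is bounded along a subsequence. Along it, $r<1/2$ eventually and $\theta\log(1/\tau)$ is bounded. Theorem 1(b) then keeps both errors away from zero.

Conversely, suppose that $r\log(1/\tau)\to\infty$. Since $\rho$ is fixed, $w=O(\log\log(1/\tau))$. Take $\varepsilon=1/(4w)$ in Theorem 5. Then $\theta(r_\varepsilon)\ge r_\varepsilon\ge r/2$ and $B=w(8w/\rho)^w=\tau^{-o(1)}$. For small $\tau$,
$$\omega_{r_\varepsilon}(7B\tau^{1/3})\le\tau^{r/8},$$
which tends to zero. Hence $\mathcal E_{\rm rare}\le\mathcal E_{\rm diff}\to0$. ∎
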